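# Cutting Without the Graph: Exact Minimum s–t Cuts for Nonnegative Cosine Similarity in Time Almost Linear in the Number of Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2018, 2021) showed that spectral clustering with cosine similarity can be approximated directly from the data matrix, without forming the $n\times n$ weight matrix. This paper proves that minimum cuts can be computed exactly in the same way. Let $\mathbf X$ be an $n\times d$ integer matrix, with entries at most $U$ in absolute value, whose rows have nonnegative inner products. The entries may have either sign. We give a randomized algorithm that finds a minimum $s$–$t$ cut of the graph with weights $\mathbf X\mathbf X^T$ in time $n\,d^{O(1)}(ndU)^{o(1)}$. The proof combines a sampling theorem for such graphs with a recursion that raises coarse convex minimization to high accuracy. Consequences include exact conductance improvement of a given cluster, and cuts with inverse polynomial additive error in time $n^{1+o(1)}$ for Gaussian similarity in dimension $O(\log n)$ and squared radius $o(\log n)$.

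**Keywords.** cosine similarity, minimum cut, sparsification, Bregman divergence

## 1. Introduction

Graph-based clustering looks for a light cut in a similarity graph. Given data $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, the rows of a matrix $\mathbf X$, consider the graph on $V=\{1,\dots,n\}$ with weights
$$w_{ij}=\mathbf x_i^T\mathbf x_j\ge 0 .$$
For unit vectors this is the cosine similarity graph. Spectral clustering [1,2] relaxes a cut problem on it to an eigenvector problem. Other methods solve cut problems exactly, to propagate labels [3] or to improve a spectral cluster [4]. They minimize functions of the form
$$F(S)=\sum_{i\in S,\ j\notin S}w_{ij}+\sum_{i\in S}c_i,\qquad S\subseteq V. \tag{1}$$
A minimum $s$–$t$ cut is the case where $-c_s$ and $c_t$ are large and the other $c_i$ vanish.

The graph has about $n^2$ weights, although the data consist of $nd$ numbers. Chen [5,6] removed this overhead from the eigenvector problem. We remove it from (1). **For integer data bounded by $U$, with $\mathbf X\mathbf X^T$ entrywise nonnegative, Theorem 3.3 minimizes (1) exactly, with high probability, in time $n\,d^{O(1)}(ndU)^{o(1)}$.**

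We know of no earlier bound of this form. Almost-linear and near-linear flow algorithms [7,8] read all the weights. Zonotope enumeration for low-rank quadratic problems [9] takes $n^{O(d)}$ time. The sparsifier of Alman, Chu, Schild and Song [10] gives $(1+\varepsilon)$-approximate cuts in time $n^{1+o(1)}\mathrm{poly}(d)/\varepsilon^2$, but exactness needs a polynomially small $\varepsilon$. If $\mathbf X$ itself is nonnegative, then (1) splits into one submodular term per column [11]. The exact running times in [12,13,14] for such sums are at least quadratic in the size of the largest term. If $\mathbf X$ has mixed signs, the column terms need not be submodular at all.

Several ideas in the proof have precedents. Sampling pairs by their distance in an order was used for ranking [15], and by Yoshida [16] to sparsify tournaments. The latter is the closest work to Theorem 3.2. Our sampling rates are online Lewis weights [17], and our counting argument is in the style of Kleitman and Winston [18]. Repeatedly minimizing an approximate residual problem appears in [13,19,20]. The refinement in [19,20] relies on superlinear growth of the Bregman divergence, which fails for cuts. Theorem 3.1 does without it.

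## 2. A Review of the Product Form and of Flow Algorithms

The algorithm of [5] obtains all degrees from $\mathbf X(\mathbf X^T\mathbf 1)$. It then works with $\mathbf X\mathbf X^T$ in place of $\mathbf X\mathbf X^T-\mathbf I$, and [6] bounds the resulting error in the eigenvectors. Cuts do not depend on the diagonal, so we may keep it, and we write $w_{ii}=\|\mathbf x_i\|^2$.

Unless stated otherwise, we assume that

(a) $\mathbf X\in\mathbb Z^{n\times d}$ and $c\in\mathbb Z^n$ have entries of absolute value at most $U$;

(b) $w_{ij}\ge0$ for all $i,j$.

Zero rows are isolated vertices and are removed. Put $N=ndU$, $L=\log_2N$ and $\bar w=\sum_{i<j}w_{ij}$. We may take $N$ to be large. Time is measured on a word RAM with $O(L)$-bit words.

Define a smoothed absolute value
$$h(t)=\int|t-u|\,(1-|u|)_+\,du,\qquad g(t):=h''(t)=2(1-|t|)_+ .$$
It satisfies $|t|\le h(t)\le|t|+1/3$. Let $\alpha$ be the largest power of two not exceeding $1/(n(\bar w+3))$, and let
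$$f(y)=\sum_{i<j}w_{ij}\,h(y_i-y_j)+\frac\alpha2\|y\|^2 . \tag{2}$$
With $\Lambda=6\bar w+1$ we have
$$\alpha\mathbf I\preceq\nabla^2f(y)\preceq\Lambda\mathbf I,\qquad\|\nabla^2f(y)-\nabla^2f(y')\|\le\Lambda\|y-y'\|. \tag{3}$$

The degree computation of [5] extends to $f$ and $\nabla f$. The function $h$ has four polynomial pieces of degree at most three. After sorting $y$, the indices $j$ for which $y_i-y_j$ lies in a given piece form an interval. Prefix sums of $y_j^r\mathbf x_j$, for $0\le r\le3$, therefore give $f(y)$ and $\nabla f(y)$ exactly in $O(nd+n\log n)$ arithmetic operations.

We use the following known result.

**Fact 2.1** ([7,21]). Consider
$$\sum_{e=1}^{m}u_e\,(q_{i(e)}-q_{j(e)}-v_e)_++\sum_{i=1}^n r_iq_i,\qquad q_0=0,$$
where $u_e\ge0$, $v_e$ and $r_i$ are integers of magnitude $N^{O(1)}$. If this function of $q$ is bounded below, an integral minimizer can be found with probability at least $0.99$ in time $(m+n)^{1+o(1)}L^{O(1)}$.

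Indeed, the problem is dual to a minimum-cost flow problem with capacities $u_e$ and costs $v_e$. The flow is found by [7]. Integral optimal potentials are shortest-path distances in its residual graph, found by [21].

## 3. Analysis

For a strongly convex differentiable $f$, let $y(b)$ be the minimizer of $f(y)-b^Ty$. Write
$$\Delta(y,p)=f(y)-f(p)-\nabla f(p)^T(y-p),\qquad \mathrm{err}(p,b)=\Delta(p,y(b)).$$
Thus $\mathrm{err}(p,b)$ is the amount by which $f(p)-b^Tp$ exceeds its minimum.

### 3.1. Insights

The proof rests on four observations.

- A sufficiently accurate minimizer of $f(y)+c^Ty$ has an exact minimizer of $F$ among its level sets.
- At any point $p$, the linear part of $f$ is known exactly. Only $\Delta(\cdot,p)$, a sum of nonnegative terms, has to be sampled.
- Sampling leaves an error of $\varepsilon\Delta(y(b),p)$. The arguments here are in the opposite order from those in $\mathrm{err}(p,b)$, and the two divergences can differ by a polynomial factor. If we only ask to *halve* the gradient, however, the reversed divergence is at most the current error.
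- The terms of $\Delta(\cdot,p)$ behave like directed edges, which cannot be sparsified in general. Here it is possible because every set of points in $\mathbb R^d$ with nonnegative cosines has average cosine at least $1/d$, counting the diagonal.

### 3.2. From convex minimization to exact cuts

The first lemma is a quantitative form of the standard link between total variation and cuts [22].

**Lemma 3.1.** If $\mathrm{err}(y,-c)\le1$ for the function (2), then some level set $S_\lambda=\{i:y_i>\lambda\}$ minimizes $F$.

*Proof.* Let $G(y)=\sum_{i<j}w_{ij}|y_i-y_j|+c^Ty+\frac\alpha2\|y\|^2$. The hypothesis gives $G(y)\le\min G+\bar w/3+1$. If $y'$ has level sets $S'_\lambda$, then
$$G(y')-G(y)=\int\Big(F(S'_\lambda)-F(S_\lambda)+\alpha\lambda\big(|S'_\lambda|-|S_\lambda|\big)\Big)\,d\lambda .$$
Let $S^*$ minimize $F$, and put $\lambda_0=1/(\alpha n)$. Choose $S'_\lambda$ to be $S_\lambda\cup S^*$ for $\lambda<0$, $S^*$ for $0\le\lambda<\lambda_0$, and $S_\lambda\cap S^*$ for $\lambda\ge\lambda_0$. These sets are nested, so they define a vector $y'$.

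By submodularity, union or intersection with $S^*$ does not increase $F$. Hence the integrand is nonpositive outside $[0,\lambda_0)$. If no $S_\lambda$ is optimal, integrality makes it at most $-1+\alpha\lambda n$ on that interval. Then
$$G(y)-G(y')\ge\frac1{2\alpha n}\ge\frac{\bar w+3}2>\frac{\bar w}3+1,$$
a contradiction. □

The next theorem holds for every function satisfying (3) with $0<\alpha\le\Lambda$. Given $0<\varepsilon\le1/8$, set
$$E_0=\frac{\alpha^3}{8\Lambda^2},\qquad E_l=\frac{E_0}{(4\varepsilon)^l},\qquad\delta=\frac{\alpha^2E_0}{4\Lambda^2},\qquad K=\lceil\log_2(\Lambda/\alpha)\rceil+2 .$$
Suppose that a procedure $\mathrm{Step}(p,b)$ returns a point $y$ with
$$\mathrm{err}(y,b)\le\varepsilon\,\Delta(y(b),p)+\delta/2. \tag{4}$$

---

**Algorithm 1** $\mathrm{Refine}_l(p,b)$

**Input:** $p,b$ with $\mathrm{err}(p,b)\le E_l$

**Output:** $y$ with $\mathrm{err}(y,b)\le\delta$

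1. If $l=0$, repeat $p\leftarrow\mathrm{Step}(p,b)$ a total of $K$ times and return $p$.
2. Otherwise put $b_k=b+2^{-k}(\nabla f(p)-b)$ for $0\le k<K$, and $b_K=b$. Put $p_0=p$.
3. For $k=1,\dots,K$, let $p_k=\mathrm{Refine}_{l-1}\big(\mathrm{Step}(p_{k-1},b_k),\,b_k\big)$. Return $p_K$.

---

**Theorem 3.1.** Under (3) and (4), Algorithm 1 is correct and calls Step at most $2K^{l+1}$ times. Every call $\mathrm{Step}(p',b')$ has $\|b'-b\|\le l\sqrt{2\Lambda E_l}$ and $\|p'-y(b')\|\le\sqrt{6E_l/\alpha}$.

*Proof.* First let $l=0$, and write $e=\mathrm{err}(p,b)\le E_0$. Strong convexity gives $\|p-y(b)\|\le\alpha/(2\Lambda)$. Along this segment, the second derivative of $f$ in the unit direction is at least $\alpha$ and varies by at most $\alpha/2$. Hence $\Delta(y(b),p)\le2e$, and one call replaces $e$ by at most $e/4+\delta/2\le E_0$. After $K$ calls the error is at most $4^{-K}E_0+2\delta/3\le\delta$.

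Now let $l\ge1$, $E=E_l$ and $y_k=y(b_k)$, so that $y_0=p$. We claim that
$$\Delta(y_k,y_{k-1})\le E\qquad(1\le k\le K). \tag{5}$$
For $k<K$ we have $b_{k-1}-b=2(b_{k-1}-b_k)$, and
$$(b_{k-1}-b_k)^T(y_{k-1}-y_k)=\Delta(y_k,y_{k-1})+\Delta(y_{k-1},y_k).$$
Expanding $f$ at $y_{k-1}$ gives
$$\mathrm{err}(y_{k-1},b)-\mathrm{err}(y_k,b)=\Delta(y_k,y_{k-1})+2\Delta(y_{k-1},y_k).$$
So these errors decrease from a value at most $E$, and (5) follows for $k<K$.

For $k=K$, smoothness gives $\|\nabla f(p)-b\|\le\sqrt{2\Lambda E}$. Thus $\|y_K-y_{K-1}\|\le 2^{1-K}\sqrt{2\Lambda E}/\alpha\le\sqrt{2E/\Lambda}$, which again gives (5).

Assume inductively that $\mathrm{err}(p_{k-1},b_{k-1})\le\delta$. Then $\|p_{k-1}-y_{k-1}\|\le\sqrt{2\delta/\alpha}$, while (5) gives $\|y_k-y_{k-1}\|\le\sqrt{2E/\alpha}$. Therefore
$$\begin{aligned}\Delta(y_k,p_{k-1})&=\Delta(y_k,y_{k-1})+\Delta(y_{k-1},p_{k-1})+\big(\nabla f(y_{k-1})-\nabla f(p_{k-1})\big)^T(y_k-y_{k-1})\\&\le E+\frac{\Lambda\delta}\alpha+\frac{2\Lambda}\alpha\sqrt{\delta E}\ \le\ 3E .\end{aligned}$$
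By (4), Step returns a point with error at most $3\varepsilon E+\delta/2\le E_{l-1}$. The recursive call is therefore legitimate, and $\mathrm{err}(p_k,b_k)\le\delta$.

The number of calls is $K+K^2+\dots+K^{l+1}\le 2K^{l+1}$. Each level moves the target by at most $\sqrt{2\Lambda E_l}$, and each call has $\Delta(y(b'),p')\le3E_l$. This gives the two norm bounds. □

### 3.3. Sampling the divergence

Return to the function (2). Fix $p$, and number the vertices so that $p_1\ge\dots\ge p_n$. Call a symmetric nonnegative array $\rho$ with zero diagonal an *ordered metric* if
$$\rho_{ij}\le\rho_{ik}+\rho_{kj}\qquad\text{whenever } i<k<j.$$

**Lemma 3.2.** There are numbers $a_{ij}\in[1,2]$, independent of $y$, and ordered metrics $\rho(y),\rho'(y)$ such that
$$\Delta(y,p)=\sum_{i<j}w_{ij}\big(a_{ij}\rho_{ij}^3+(\rho'_{ij})^3\big)+\frac\alpha2\|y-p\|^2 .$$
The entries $\rho_{ij}$ and $\rho'_{ij}$ depend on $y$ only through $y_i$ and $y_j$.

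*Proof.* Let $a(\tau)=\int_{-\infty}^\tau g$. For $\tau\in[0,1]$ we have $a(\tau)\in[1,2]$. For such $\tau$ define
$$\Phi_\tau(s)=\frac1{a(\tau)}\int_0^\infty(s-z)_+\,g(\tau-z)\,dz,\qquad\Psi_\tau(s)=\int_0^\infty(s-z)_+\,g(\tau+z)\,dz .$$
For $t\ge0$ and $\tau=\min(t,1)$, Taylor's formula reads
$$h(t')-h(t)-h'(t)(t'-t)=a(\tau)\Phi_\tau(\tau-t')+\Psi_\tau(t'-t).$$
For $i<j$, take $t=p_i-p_j$ and $t'=y_i-y_j$. Set $a_{ij}=a(\tau)$, $\rho_{ij}=\Phi_\tau(\tau-t')^{1/3}$ and $\rho'_{ij}=\Psi_\tau(t'-t)^{1/3}$. It remains to check the triangle inequalities.

Both functions vanish for $s\le0$ and are nondecreasing in $s$. Both are nonincreasing in $\tau$. For $\Psi$ this is clear. For $\Phi$ it follows from $\Phi'_\tau(s)=1-a(\tau-s)/a(\tau)$, valid for $s\ge0$, and the log-concavity of $a$.

For $s>0$, each function has the form $\int_0^s(s-z)k(z)\,dz$ with $k(z)/z$ nonincreasing. For $\Phi$ this holds because $k$ is concave and nonnegative on $[0,1+\tau]$ and zero afterwards. Substituting $z=sr$ shows that the function divided by $s^3$ is nonincreasing. Its cube root is therefore subadditive.

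Finally, let $i<k<j$. The quantities $t$ and $t'$ are additive along $i,k,j$, and
$$\max(\tau_{ik},\tau_{kj})\le\tau_{ij}\le\tau_{ik}+\tau_{kj}.$$
So the arguments $\tau-t'$ and $t'-t$ are subadditive along $i,k,j$. The properties above now give both triangle inequalities. □

The next lemma supplies the sampling rates. It applies the online Lewis weights of [17] to the vectors $\mathbf x_i\otimes\mathbf x_i$.

**Lemma 3.3.** For any list of $s\le n$ rows, labeled $1,\dots,s$, one can compute in time $s(dL)^{O(1)}$ powers of two $\theta_i\in[1/(2n),1]$ such that $\sum_i\theta_i=O(d^2L)$ and
$$w_{ii}w_{ij}\le\theta_i\sum_{k\le i}w_{ik}w_{kj}\qquad\text{for all }i\le s\text{ and }j\in V. \tag{6}$$

*Proof.* Let $z_i=\mathbf x_i\otimes\mathbf x_i$ and $G_0=N^{-4}\mathbf I$. Let $\theta_i$ be the smallest of $1,\frac12,\dots,2^{-\lceil\log_2n\rceil}$ with $\theta_i^2\ge z_i^TG_{i-1}^{-1}z_i$, or $1$ if there is none. Put $G_i=G_{i-1}+z_iz_i^T/\theta_i$. Exact arithmetic takes time $(dL)^{O(1)}$ per row.

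Unless $\theta_i$ is the smallest allowed value, $\det G_i\ge(1+\theta_i/4)\det G_{i-1}$. Since $\det G_s/\det G_0\le N^{O(d^2)}$, the bound on the sum follows.

For a vector $\phi$, let $\gamma_k=(\phi^TG_k\phi)^{1/2}$. If $\theta_k<1$, Cauchy–Schwarz gives $|z_k^T\phi|\le\theta_k\gamma_{k-1}$. Whether or not $\theta_k<1$, it follows that
$$\gamma_k^2=\gamma_{k-1}^2+(z_k^T\phi)^2/\theta_k\le(\gamma_{k-1}+|z_k^T\phi|)^2 .$$
Take $\phi=\mathbf x_i\otimes\mathbf x_j$. Then $z_k^T\phi=w_{ik}w_{kj}\ge0$ and $\gamma_0\le1$. If $\theta_i<1$, we obtain
$$w_{ii}w_{ij}\le\theta_i\Big(1+\sum_{k<i}w_{ik}w_{kj}\Big).$$
When $w_{ij}>0$, integrality gives $w_{ii}w_{ij}\ge1$, and (6) follows. When $w_{ij}=0$ or $\theta_i=1$, (6) is trivial. □

The following lemma lets us replace an arbitrary set by one with a short description.

**Lemma 3.4.** Let $u_1,\dots,u_s\in\mathbb R^d$, $s\le n$, be unit vectors with nonnegative inner products. There is a family of $n^{O(d^2)}$ index sets with the following property. For every $P\subseteq\{1,\dots,s\}$ and $\beta>0$, some member $Q$ satisfies $|P\setminus Q|\le5d\beta$ and
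$$\sum_{i\in P,\ i>r}u_r^Tu_i\ge\beta\qquad\text{for every }r\in Q\setminus P.$$

*Proof.* Start with $z=0$ and $Z=Q=\emptyset$, and scan $r=s,\dots,1$. If $u_r^Tz\ge\beta$, put $r$ in $Q$. Otherwise, if $r\in P$, put $r$ in $Z$. After every $\lceil\beta\rceil$ insertions into $Z$, reset $z=\sum_{i\in Z}u_i$. The displayed inequality holds by construction, and $P\setminus Q=Z$.

Each $r\in Z$ has $\sum_{i\in Z,\,i>r}u_r^Tu_i\le\beta+\lceil\beta\rceil-1\le2\beta$. The Gram matrix of $Z$ has trace $|Z|$ and rank at most $d$. Hence
$$\frac{|Z|^2}d\le\sum_{r,i\in Z}(u_r^Tu_i)^2\le\sum_{r,i\in Z}u_r^Tu_i\le|Z|(1+4\beta).$$
So $|Z|\le d(1+4\beta)$, and there are at most $5d$ resets. If $\beta\ge1$, then $|Z|\le5d\beta$. If $\beta<1$, add the at most $5d$ elements of $Z$ to $Q$.

The set $Q$ is specified by at most $5d$ reset positions, $5d$ halfspaces and $5d$ extra elements. Halfspaces cut out $n^{O(d)}$ subsets of the vectors, so there are $n^{O(d^2)}$ possibilities. □

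We now define the sample. Let $0<\varepsilon\le1/4$, and let $M$ be the least power of two that is at least $32d^2L^5/\varepsilon^7$. The *class* of $i$ is the power of two $m$ with $m\le\|\mathbf x_i\|<2m$. There are $O(L)$ classes.

Split the ordered vertex set recursively into halves. At each split, list each class in each half by increasing distance from the splitting point, and apply Lemma 3.3 to every list. A pair $\{i,j\}$ is separated at exactly one split. Let $i$ be its endpoint of larger norm, with ties broken by index, and let $\theta_i$ be the number that $i$ receives at that split. Keep the pair, independently of all others, with probability
$$\pi_{ij}=\min(1,M\theta_i).$$
Let $\xi_{ij}$ be the indicator that it is kept.

To generate the sample, run through the half opposite to each $i$ with geometric skips, and discard the pairs in which $i$ is not the larger endpoint. The expected number of draws is $O(nMd^2L^3)$, and the expected time is $n(dL/\varepsilon)^{O(1)}$.

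**Theorem 3.2.** Fix a constant $\kappa$ and numbers $a_{ij}\in[1,2]$. Let each $y_i$ range over at most $N^\kappa$ values. For each $y$, let $\rho(y)$ be an ordered metric whose entry $\rho_{ij}\le N^\kappa$ depends on $y$ only through $y_i,y_j$. Put $\ell_{ij}=a_{ij}w_{ij}\rho_{ij}^3$. With probability at least $1-N^{-\kappa}$, simultaneously for all $y$,
$$\sum_{i<j}\frac{\xi_{ij}}{\pi_{ij}}\,\ell_{ij}\ \ge\ (1-O(\varepsilon))\sum_{i<j}\ell_{ij}-N^{-\kappa}.$$
The implied constant depends only on $\kappa$.

*Proof.* For a set $A$ of pairs, write $\xi(A)$ and $\pi(A)$ for the sums over $A$.

*Step 1: sets with short descriptions.* For fixed $A$ we have $\mathbb E\,e^{-\varepsilon\xi(A)}\le e^{-\varepsilon(1-\varepsilon)\pi(A)}$. Fix any rule, independent of the sample, that decodes bit strings into sets of pairs. By Markov's inequality and a union bound, with probability at least $1-N^{-\kappa}$, every set $A$ decoded from a string of length $s\ge1$ satisfies
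$$\xi(A)\ge(1-\varepsilon)\pi(A)-\frac{2s+\kappa\ln N}\varepsilon . \tag{7}$$
We assume this event for the rule described in Step 3.

*Step 2: owners.* Fix $y$. Let $T=\sum_{i<j}\ell_{ij}$ and $C_v=\sum_{k\ne v}\ell_{vk}$, so that $\sum_vC_v=2T$. For a pair with $\pi_{ij}<1$, put $\omega_{ij}=\ell_{ij}/\pi_{ij}$, and let $i$ be its endpoint of larger norm.

Every $k$ in the corresponding sum (6) equals $i$ or lies between $i$ and $j$. It also has $\|\mathbf x_k\|\le2\|\mathbf x_i\|$. Hence
$$\rho_{ij}^3\le4(\rho_{ik}^3+\rho_{kj}^3),\qquad w_{kj}\le2\|\mathbf x_i\|\|\mathbf x_j\|,\qquad w_{ik}\le2\|\mathbf x_i\|^2 .$$
Multiplying (6) by $a_{ij}\rho_{ij}^3/w_{ii}$ gives
$$\ell_{ij}\le16\,\theta_i\Big(\frac{\|\mathbf x_j\|}{\|\mathbf x_i\|}C_i+C_j\Big).$$
We can therefore name one endpoint $o$, the *owner*, and the other $r$, so that
$$C_o\min\Big(1,\frac{\|\mathbf x_r\|}{\|\mathbf x_o\|}\Big)\ge\frac{M\omega_{or}}{32}. \tag{8}$$

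*Step 3: encoding one layer.* Let $A_\omega$ be the set of pairs with $\pi_{ij}<1$ and $\omega_{ij}\ge\omega$. It is empty for $\omega$ above some $\omega_1=N^{O(1)}$. Fix $\omega\ge\omega_0:=N^{-\kappa}/n^2$ with $A_\omega\ne\emptyset$. On $A_\omega$, the values $\rho_{ij}$ lie in a fixed range $[N^{-O(1)},N^{O(1)}]$. Cover this range by $O(L/\varepsilon)$ *levels* $\mu$, which are consecutive powers of $1+\varepsilon$.

Put $M_0=L^2/\varepsilon^2$. Call $v$ *heavy* if $C_v\ge M_0\omega$, and a *candidate* if $C_v\ge M\omega/32$. Candidates are heavy. By (8), the owner of every pair in $A_\omega$ is a candidate.

For each candidate $o$, side of $o$, class $m$ and level $\mu$, list the vertices of class $m$ on that side by increasing distance from $o$. Apply Lemma 3.4 to their normalized rows, with
$$P=\{r:\rho_{or}\ge\mu\},\qquad\beta=\frac{M_0\,\omega}{\varepsilon^3m^2\mu^3},$$
and let $Q$ be the resulting set. We claim that
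$$\rho_{or}\ge(1-\varepsilon)\mu\qquad\text{for every }r\in Q\text{ that is not heavy}. \tag{9}$$
Suppose that $r\in Q$ violates this inequality. Then $r\notin P$, and every $i\in P$ farther from $o$ has $\rho_{ri}\ge\rho_{oi}-\rho_{or}>\varepsilon\mu$. Lemma 3.4 gives $C_r\ge m^2\beta\varepsilon^3\mu^3=M_0\omega$, so $r$ is heavy. This proves (9).

Record the heavy vertices with their values $y_v$, mark the candidates, and record all the sets $Q$. For each pair $\{o,r\}$ containing a candidate $o$, this record determines a lower bound $\hat\rho_{or}\le\rho_{or}$ as follows.

- If $r$ is heavy, use the exact value.
- Otherwise use $(1-\varepsilon)\mu$, for the largest level $\mu$ whose set $Q$ contains $r$, or $0$ if there is none.

Let $\hat A$ consist of those pairs with $\pi_{or}<1$ and $a_{or}w_{or}\hat\rho_{or}^3/\pi_{or}\ge(1-\varepsilon)^6\omega$. Then $\hat A\subseteq A_{(1-\varepsilon)^6\omega}$. Given the record, $\hat A$ is one of at most $n^2$ threshold sets, so $O(L)$ further bits specify it. This decoding rule does not depend on $y$, $\omega$ or the sample.

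There are at most $2T/(M_0\omega)$ heavy vertices. The number of candidates is between $1$ and $64T/(M\omega)$, and each has $O(L^2/\varepsilon)$ sets $Q$ of $O(d^2L)$ bits. The description length $s$ thus satisfies
$$2s+\kappa\ln N=O\Big(\frac{LT}{M_0\omega}+\frac{d^2L^3T}{\varepsilon M\omega}\Big)=O\Big(\frac{\varepsilon^2T}{L\omega}\Big). \tag{10}$$

*Step 4: the omitted pairs.* Let $\{o,r\}\in A_\omega\setminus\hat A$ have owner $o$. Let $m$ be the class of $r$, and let $\mu$ be the level with $\mu\le\rho_{or}<(1+\varepsilon)\mu$. Then $r\in P\setminus Q$ for the corresponding sets, since otherwise $\hat\rho_{or}\ge(1-\varepsilon)^2\rho_{or}$ and the pair would lie in $\hat A$. Moreover,
$$\pi_{or}\le\frac{\ell_{or}}\omega\le\frac{8m\|\mathbf x_o\|\mu^3}\omega,\qquad\frac{\|\mathbf x_o\|}m\le\frac{64\,C_o}{M\omega},$$
where the second bound comes from (8). So the omitted pairs with a given owner, side, class and level have total $\pi$-mass at most
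$$5d\beta\cdot\frac{8m\|\mathbf x_o\|\mu^3}\omega=\frac{40\,dM_0\|\mathbf x_o\|}{\varepsilon^3m}=O\Big(\frac{dM_0C_o}{\varepsilon^3M\omega}\Big).$$
Summing over all choices yields
$$\pi(A_\omega\setminus\hat A)=O\Big(\frac{dM_0L^2T}{\varepsilon^4M\omega}\Big)=O\Big(\frac{\varepsilon T}{L\omega}\Big). \tag{11}$$

*Step 5: integration.* By (7), (10) and (11), every $\omega\in[\omega_0,\omega_1]$ satisfies
$$\xi\big(A_{(1-\varepsilon)^6\omega}\big)\ge(1-\varepsilon)\pi(A_\omega)-O\Big(\frac{\varepsilon T}{L\omega}\Big).$$
This is trivial when $A_\omega$ is empty. Over the pairs with $\pi_{ij}<1$, the sampled sum is $\int_0^\infty\xi(A_\omega)\,d\omega$ and the true sum is $\int_0^\infty\pi(A_\omega)\,d\omega$. The interval $[0,\omega_0]$ contributes at most $N^{-\kappa}$ to the latter, and $\int_{\omega_0}^{\omega_1}d\omega/\omega=O(L)$. Pairs with $\pi_{ij}=1$ are counted exactly. Integrating the last display proves the theorem. □

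### 3.4. The exact algorithm

We can now implement Step.

**Lemma 3.5.** Fix a constant $\kappa$, and let $1/N\le\varepsilon\le1/8$. Let $p,b$ have norms at most $N^\kappa$ and rational entries of $L^{O(1)}$ bits. In time $n(d/\varepsilon)^{O(1)}N^{o(1)}$ one can find a point $y$ that, with probability at least $1-N^{-\kappa}$, satisfies
$$\mathrm{err}(y,b)\le\varepsilon\Delta(y(b),p)+N^{-\kappa}.$$
The entries of $y-p$ are multiples of a fixed power of two $\gamma\ge N^{-O(1)}$.

*Proof.* Let $\eta=N^{-\kappa-1}$. Up to a constant, the objective is
$$J(y)=(\nabla f(p)-b)^T(y-p)+\Delta(y,p).$$
Since $\nabla f(0)=0$, we have $\|y(b)\|\le\|b\|/\alpha$. Restrict $y$ to the grid $p+\gamma\mathbb Z^n$, inside a box around $p$ of radius $N^{O(1)}$ that contains $y(b)$. Both $J$ and $\Delta(\cdot,p)$ are $N^{O(1)}$-Lipschitz on the box. For a small enough $\gamma\ge N^{-O(1)}$, their values at the grid point $y^\circ$ nearest to $y(b)$ are within $\eta$ of their values at $y(b)$.

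Sort $p$ and draw the sample. Give each sampled pair the weight $(1+C\varepsilon)w_{ij}/\pi_{ij}$ in $\Delta(\cdot,p)$, drop the other pairs, and keep the quadratic terms. Here $C$ is a large constant, and we may assume that $\varepsilon$ is small.

Each term of this model is a nonnegative convex function of one difference $y_i-y_j$ or one coordinate $y_i$, and it vanishes at $y=p$. On each side of this zero, round its increments along the grid up to the next number of the form $\lceil(1+\varepsilon)^k\rceil\gamma'$, where $k\ge0$ and $\gamma'\ge N^{-O(1)}$ is sufficiently small. The rounded term is convex. It has $O(L/\varepsilon)$ linear pieces, which binary search finds. Rounding does not decrease the model, and it increases it by at most a factor $1+\varepsilon$ plus $\eta$.

Call the rounded model $\tilde\Delta$. Apply Theorem 3.2 to both ordered metrics of Lemma 3.2. With probability at least $1-1/N$,
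$$\tilde\Delta(y)\ge\Delta(y,p)-\eta\qquad\text{at every grid point of the box}. \tag{12}$$
The sampling is unbiased, so also
$$\mathbb E\,\tilde\Delta(y^\circ)\le(1+O(\varepsilon))\Delta(y^\circ,p)+\eta .$$
Let $Z=\tilde\Delta(y^\circ)-\Delta(y^\circ,p)+\eta$. It is nonnegative when (12) holds, and it is always at least $-\Delta(y^\circ,p)$. Since $\varepsilon\ge1/N$, we get $\mathbb EZ_+=O(\varepsilon\Delta(y^\circ,p)+\eta)$. With probability at least $3/4$, $Z$ is at most four times this expectation.

Now minimize the linear part of $J$ plus $\tilde\Delta$ over the grid. Round the linear coefficients so that the objective changes by at most $\eta$ on the box, and impose the box by hinge terms with large polynomial slopes. After scaling, this is an instance of Fact 2.1 with $n(dL/\varepsilon)^{O(1)}$ terms in expectation. When (12) holds, its solution $\hat y$ has
$$J(\hat y)\le J(y^\circ)+Z+2\eta .$$

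Abandon the trial if sampling takes more than ten times its expected time. Then, with probability at least $1/2$, a trial gives $\mathrm{err}(\hat y,b)=O(\varepsilon\Delta(y(b),p)+\eta)$. Run $O(L)$ trials and keep the best, evaluating $f$ exactly as in Section 2. Dividing $\varepsilon$ by a suitable constant at the start gives the stated bound. □

These pieces combine into the main result.

**Theorem 3.3.** Let $\mathbf X\in\mathbb Z^{n\times d}$ and $c\in\mathbb Z^n$ have entries at most $U$ in absolute value, and let $\mathbf X\mathbf X^T$ be entrywise nonnegative. There is a randomized algorithm that, with probability at least $1-1/(ndU)$, returns an exact minimizer of (1) in time
$$n\,d^{O(1)}(ndU)^{o(1)}.$$
The same bound holds for a minimum $s$–$t$ cut.

*Proof.* The quantities $\Lambda$, $1/\alpha$, $1/\delta$ and $\mathrm{err}(0,-c)\le\|c\|^2/(2\alpha)$ are all $N^{O(1)}$. Take $\varepsilon=2^{-\lceil\sqrt L\rceil}$. The least $l$ with $E_l\ge\|c\|^2/(2\alpha)$ is $O(\sqrt L)$, and $K=O(L)$. By Theorem 3.1, $\mathrm{Refine}_l(0,-c)$ makes
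$$2^{O(\sqrt L\log L)}=N^{o(1)}$$
calls to Step, all with arguments of norm $N^{O(1)}$.

The points stay on the grid $\gamma\mathbb Z^n$. The targets gain $O(L)$ bits per level of recursion. Hence Lemma 3.5, with a large constant $\kappa$, implements every call, and all calls succeed with probability at least $1-1/N$. The total time is $n\,d^{O(1)}N^{o(1)}$.

The output has error at most $\delta\le1$, so by Lemma 3.1 one of its level sets minimizes $F$. The cut weight of $S$ equals $(\sum_{i\in S}\mathbf x_i)^T(\sum_{j\notin S}\mathbf x_j)$. Sorting and prefix sums therefore evaluate all level sets, and we return the best.

For an $s$–$t$ cut, take $c_t=-c_s=\bar w+1$ and all other $c_i=0$. This increases $N$ only polynomially. □

The first consequence is the cluster improvement step of Lang and Rao [4]. Write $\mathrm{cut}(S)$ for the first sum in (1), and $\mathrm{vol}(S)=\sum_{i\in S}\sum_{j\ne i}w_{ij}$.

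**Corollary 3.1.** Let $\mathbf X$ be as in Theorem 3.3, with no isolated vertices. Given a nonempty $A\subseteq V$, a nonempty $S\subseteq A$ minimizing $\mathrm{cut}(S)/\mathrm{vol}(S)$ can be found with high probability in time $n\,d^{O(1)}(ndU)^{o(1)}$.

*Proof.* The ratios lie in $[0,1]$, and distinct ones differ by at least $(2\bar w)^{-2}$. Choose the least $k$ with $4^k>(2\bar w)^2$. For an integer $0\le a\le4^k+1$, minimizing $4^k\mathrm{cut}(S)-a\,\mathrm{vol}(S)$ over $S\subseteq A$ is an instance of (1) with data $2^k\mathbf X$ and large $c_i$ outside $A$. Binary search finds the least $a$ for which the minimum is negative. The corresponding minimizer has its ratio in $[(a-1)4^{-k},a4^{-k})$. The optimal ratio lies in the same interval, so the two are equal. □

For real data the guarantee is additive. We assume that inputs can be read to the logarithmic precision used in the proof.

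**Corollary 3.2.** Let $c$ be real with $|c_i|\le n$. The following hold with high probability.

1. If $\|\mathbf x_i\|\le1$, all inner products are nonnegative and $0<\zeta<1$, then (1) can be minimized to additive error $\zeta$ in time $n\,d^{O(1)}(nd/\zeta)^{o(1)}$.
2. Let $w_{ij}=\exp(-\|v_i-v_j\|^2/2)$, where $v_i\in\mathbb R^m$, $m=O(\log n)$ and $\|v_i\|^2\le B=o(\log n)$. For every constant $a>0$, (1) can be minimized to additive error $n^{-a}$ in time $n^{1+o(1)}$.

*Proof.* For the first part, round the coordinates to multiples of $1/R$, where $R\ge d$ is an integer. This changes inner products by at most $3\sqrt d/R$. Append a common coordinate, also a multiple of $1/R$, whose square lies between $3\sqrt d/R$ and $12\sqrt d/R$. All inner products are then nonnegative. Round $c$ to multiples of $1/R^2$. For a suitable $R=(nd/\zeta)^{O(1)}$, every value of $F$ changes by at most $\zeta/2$. Scale to integers and apply Theorem 3.3.

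For the second part, assume $B\ge1$ and put $r=\lceil\log n/\sqrt{\log(\log n/B)}\,\rceil=o(\log n)$. Map $v$ to the vector with coordinates $e^{-\|v\|^2/2}v^\nu/\sqrt{\nu!}$, indexed by the multi-indices with $|\nu|\le r$. These vectors have norm at most one and dimension $\binom{m+r}r=n^{o(1)}$. By Taylor's theorem, their inner products differ from $w_{ij}$ by at most $B^{r+1}/(r+1)!=n^{-\omega(1)}$. Since $w_{ij}\ge e^{-2B}=n^{-o(1)}$, these inner products are positive for large $n$. Apply the first part with $\zeta=n^{-a}/2$. □

## 4. Discussions

Theorem 3.3 makes no assumption about clusters, eigengaps or degrees, and it discards no outliers. Its cost depends on three quantities.

- $n$: the dependence is almost linear, while the graph can have $\binom n2$ edges.
- $d$: the dependence is polynomial. The exponent is large, and we make no claim of practical speed.
- $U$: the dependence is subpolynomial. It is not logarithmic, because the recursion in Algorithm 1 branches.

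Allowing signed coordinates is a real extension. Take the $n=2^{k+1}$ vectors $(1,a)\otimes(1,a)$ and $(1,-b)\otimes(1,-b)$, with $a,b\in\{0,1\}^k$. Their dimension is $O(\log^2n)$ and their inner products are squares, so Theorem 3.3 gives time $n^{1+o(1)}$ for polynomially bounded $c$. Their Gram matrix contains the matrix $(1-a^Tb)^2$, whose nonnegative rank is $2^{\Omega(k)}$ [23]. Any description of this Gram matrix by nonnegative features therefore needs $n^{\Omega(1)}$ of them.

The result has limits. Nonnegativity of $\mathbf X\mathbf X^T$ is a promise that the algorithm does not check. The output is a cut, without an accompanying flow. Corollary 3.1 optimizes within a given set and does not minimize the normalized cut globally. Finally, Theorem 3.2 uses the Gram structure, so arbitrary nonnegative weight matrices of low rank are not covered.

## 5. Conclusion

For integer data with nonnegative inner products, the product form that makes spectral clustering scalable also makes exact minimum $s$–$t$ cuts scalable. When the dimension is $n^{o(1)}$ and the entries are polynomially bounded, such a cut can be found in randomized time $n^{1+o(1)}$.
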